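# On $d$-dimensional matching with random costs: the exact limit for large $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $d$-dimensional matching (axial assignment) problem of order $n$ with independent uniform $[0,1]$ or mean-one exponential costs. For every fixed $d$ above an absolute constant, we prove that $n^{d-2}$ times the minimum cost converges, and we identify the limit. It is the cost at which the entropy of the replica-symmetric cavity solution vanishes, as predicted by Martin, Mézard and Rivoire. The limit equals $e^{d-2}+\frac14+o(1)$ as $d\to\infty$.

*Key words:* Random integer program, multi-dimensional assignment, probabilistic analysis, cavity method.

## 1. Introduction

The subject of this paper is the integer program

$$\begin{aligned}&\text{minimise}&&\sum_{i_1,\dots,i_d=1}^n c_{i_1\dots i_d}\,x_{i_1\dots i_d}\\ &\text{subject to}&&\sum_{i_r=j}x_{i_1\dots i_d}=1,\quad r=1,\dots,d,\ \ j=1,\dots,n,\\ &&&x_{i_1\dots i_d}\in\{0,1\},\end{aligned}\tag{1.1}$$

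with independent random costs. Write $z^*$ for its minimum value.

Dyer, Frieze and McDiarmid [4] showed that, for uniform costs, the linear relaxation of (1.1) has expected value at most $dn^{2-d}$. They also stressed the need to know how far such relaxations lie from the integer optimum. For $d=2$ the relaxation is exact, and Aldous [1] proved that $E(z^*)\to\pi^2/6$.

For $d\ge3$ the problem is NP-hard. Frieze and Sorkin [6] placed $z^*$ between orders $n^{2-d}$ and $n^{2-d}\log n$, and Frankston, Kahn, Narayanan and Park [5] removed the logarithm. This leaves the constant undetermined. Martin, Mézard and Rivoire [7, 8] predicted it by the non-rigorous cavity method: the system should freeze at a positive temperature, where the entropy of the replica-symmetric solution reaches zero. We confirm the predicted value for large $d$.

**Theorem 1.1.** *There is an absolute constant $d_0$ with the following property. Fix $d\ge d_0$, and let the costs in* (1.1) *be independent and either all uniform on $[0,1]$ or all exponential with mean* 1. *Then*

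$$n^{d-2}z^*\to\kappa_d\quad\text{as }n\to\infty,$$

*in probability and in mean, where $\kappa_d$ is defined by* (2.6) *below. Moreover $\kappa_d=e^{d-2}+\frac14+o(1)$ as $d\to\infty$.*

As with the satisfiability threshold of Ding, Sly and Sun [3], the formula is exact for each large value of the parameter. Our argument does not cover small $d$, and in particular $d=3$.

The proof rests on the fact that two cheap matchings either nearly coincide or share few edges. Hence, while cheap matchings are exponentially numerous, two typical ones share few edges. We show that this forces the cavity equation, which lets us follow the number of matchings down to the cost at which its exponential growth rate is zero. A thinning argument excludes cheaper matchings.

Several tools are borrowed. Penalising uncovered vertices is the relaxation used by Wästlund [12] for graphs. Contraction of a cavity recursion was used by Talagrand [11] for $d=2$ at high temperature. The decomposition into states by conditioning on a few coordinates comes from Montanari [9] and Raghavendra and Tan [10]; see Coja-Oghlan and Perkins [2] for its use with cavity equations.

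Section 2 defines $\kappa_d$ and reduces Theorem 1.1 to a result on almost perfect matchings. Section 3 proves that result, apart from one lemma which occupies Section 4.

## 2. Main results

Throughout, $d$ exceeds a large absolute constant, $C$ denotes absolute constants, and 'whp' means with probability tending to 1 as $n\to\infty$.

Let $\mathcal P$ be the set of laws on $[0,\infty)$ with mean 1 and second moment at most 2. It is complete in the Wasserstein metric $W_2$. Let $0<\beta\le e^{4-d}$ and put $\omega=2^d\beta$, which is exponentially small in $d$.

Take independent $Y_1,\dots,Y_{d-1}$ with laws in $\mathcal P$. Let $(\xi_f)$ be a Poisson process of rate 1 on $(0,\infty)$, and attach to its points independent copies $W_f$ of $W=Y_1\cdots Y_{d-1}$. Put

$$S=\beta\sum_f e^{-\beta\xi_f}W_f,\qquad \hat S=\beta\sum_f\beta\xi_f\,e^{-\beta\xi_f}W_f.\tag{2.1}$$

Both sums have mean 1. We couple sums with different parameters by using the same points $\xi_f$ and coupling each of the $d-1$ factors separately. Write $N(X)=X/E(X)$.

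**Lemma 2.1.** (i) *For $r=1,\dots,8$ we have $1\le E(S^{-r})\le1+C\omega$.*

(ii) *Any four coupled sums satisfy*
$$E\frac{(S_1-S_2)^2}{S_1S_2S_3S_4}\le C\,E(S_1-S_2)^2.$$

(iii) *Let primes denote a second, coupled, set of parameters with $\beta'\le\beta$. Then each of*
$$\|S-S'\|_2,\qquad\|N(1/S)-N(1/S')\|_2,\qquad|E(\hat S/S)-E(\hat S'/S')|$$
*is at most $C\sqrt\omega\,\big(\log(\beta/\beta')+\sum_j\|Y_j-Y_j'\|_2\big)$.*

**Proof.** For independent copies $g_f$ of any $g\ge0$, the inequality $1-e^{-y}\ge y/(1+y)$ gives

$$-\log E\exp\Big(-\theta\sum_fg_fe^{-\beta\xi_f}\Big)\ge\frac1\beta E\int_0^1\frac{\theta g\,d\lambda}{1+\theta g\lambda}=\frac1\beta E\log(1+\theta g).\tag{2.2}$$

Take $g=\beta W$. Jensen's inequality, for the measure with density $W$, gives $E(W/(1+aW))\ge1/(1+2^da)$. Hence $E(e^{-\theta S})\le(1+\theta\omega)^{-1/\omega}$. Integrating against $\theta^{r-1}/(r-1)!$ yields $E(S^{-r})\le\prod_{j\le r}(1-j\omega)^{-1}$. The lower bound in (i) is Jensen's inequality.

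For (ii), split the Poisson process into two independent halves. The same calculation bounds the fourth negative moment of each half-sum by $C$. Write $S_1-S_2=X+X'$, where $X$ and $X'$ come from the two halves and have mean zero. Use $(X+X')^2\le2X^2+2X'^2$, and in each of the two terms keep only the other half in the denominator. Independence and Hölder's inequality give (ii).

For (iii), telescoping gives $\|W-W'\|_2\le2^{d/2}\sum_j\|Y_j-Y_j'\|_2$. The functions $\beta e^{-\beta\xi}$ and $\beta^2\xi e^{-\beta\xi}$, and their derivatives in $\log\beta$, have norm at most $C\sqrt\beta$ in $L^2(d\xi)$. The variance formula for Poisson sums now bounds $\|S-S'\|_2$ and $\|\hat S-\hat S'\|_2$ as required, and (ii) bounds $\|1/S-1/S'\|_2$. The remaining assertions follow from the Cauchy–Schwarz inequality and

$$\|N(X)-N(X')\|_2\le(1+\|N(X')\|_2)\,\|X-X'\|_2/E(X).\qquad\square\tag{2.3}$$

Now give all the $Y_j$ the same law. By the lemma, the map taking this law to the law of $N(1/S)$ sends $\mathcal P$ into itself and contracts distances by a factor of at least 2. Let $\pi_\beta$ be its fixed point, and let $h(\beta)=E(\hat S/S)$ at this fixed point. The lemma also gives

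$$|h(\beta)-1|\le C\sqrt\omega,\qquad|h(\beta)-h(\beta')|\le C\sqrt\omega\log(\beta/\beta')\quad(\beta'\le\beta).\tag{2.4}$$

So for $t\ge d-3$ the equation $b=h(be^{-t})$ has a unique solution $b=\psi(t)$ in $[\frac12,2]$. It is continuous in $t$, and $|\psi(t)-1|\le C2^{d/2}e^{-t/2}$. Put

$$s(t)=t-d+2-\int_t^\infty(\psi(y)-1)\,dy.\tag{2.5}$$

Then $s'\ge\frac12$ and $|s(t)-(t-d+2)|\le\frac12$. We may therefore define $\kappa_d$ as the unique solution of

$$s(\log\kappa_d)=0.\tag{2.6}$$

To compare this with [7, 8], let $Y$ have law $\pi_\beta$. After adding a suitable constant, $X=\beta^{-1}\log Y$ solves the cavity equation

$$X\overset{\rm law}=-\beta^{-1}\log\sum_f\exp\big(-\beta(\xi_f-X_{f,1}-\dots-X_{f,d-1})\big).$$

The associated energy is $e^t=h(\beta)/\beta$. The function $s$ is the associated entropy: its derivative with respect to the energy is $\beta$, and it agrees with the first-moment count as $\beta\to0$.

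**Lemma 2.2.** $\kappa_d=e^{d-2}+\frac14+o(1)$ *as $d\to\infty$.*

**Proof.** At the fixed point, Lemma 2.1(i) gives $E(W^r)=1+o(1)$ for $r\le8$, uniformly in $\beta$. The $r$th cumulants of $S$ and $\hat S$ are therefore $O(\beta^{r-1})$. So $S-1$ and $\hat S-1$ are $O(\sqrt\beta)$ in $L^8$. Expanding $1/S=1-(S-1)+(S-1)^2-(S-1)^3/S$, we find

$$h(\beta)=1-\operatorname{Cov}(S,\hat S)+\operatorname{Var}(S)+O(\beta^{3/2})=1+\big(-\tfrac14+\tfrac12+o(1)\big)\beta.$$

Thus $\psi(t)=1+(\frac14+o(1))e^{-t}$, and (2.6) reads $\log\kappa_d=d-2+(\frac14+o(1))/\kappa_d$. $\square$

We shall work with the following model $H$. There are $d$ disjoint vertex sets $V_1,\dots,V_d$ of size $n$. Each tuple in $V_1\times\dots\times V_d$ carries an independent Poisson process of rate $n^{1-d}$ on $(0,\infty)$. Each point is an *edge* $f$ on that tuple, and its position $\xi_f$ is its cost. The costs of the edges at a vertex, its *star*, form a Poisson process of rate 1. The minimum cost of a perfect matching of $H$ is distributed as $n^{d-1}z^*$ with exponential costs.

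**Theorem 2.3.** *Fix $d\ge d_0$ and $\varepsilon>0$. Then whp*

(a) *every perfect matching of $H$ costs more than $(1-\varepsilon)\kappa_dn$;*

(b) *some matching with at least $(1-\varepsilon)n$ edges costs at most $(1+\varepsilon)\kappa_dn$.*

To deduce Theorem 1.1 we use the following result of [5]. Consider a finite family of sets of size at most $\ell$, with repeats allowed. Suppose that a uniformly random member contains any given $k$-set with probability at most $p^k$, for all $k$. Then, with independent uniform $[0,1]$ weights on the elements, the expected minimum weight of a member is at most $C\ell p$.

**Proof of Theorem 1.1.** Let $\varepsilon$ be small, $\gamma=\varepsilon^{1/3}$ and $m=\lceil\varepsilon n\rceil$. Split $H$ into independent parts $H_1,H_2$ carrying fractions $1-\gamma,\gamma$ of the rate. Choose uniformly random sets $X_j\subset V_j$ of size $(d-1)m$.

Call $X=\bigcup X_j$ *good* if $H_1-X$ has a matching of cost at most $(1+O_d(\gamma))\kappa_dn$ which leaves exactly $m$ vertices of each part uncovered. Now $H_1-X$ is a rescaled instance of smaller order. So by (b), whp $H_1$ is such that at least half of all $X$ are good. Fix such an $H_1$, and fix a matching for each good $X$, with uncovered sets $R_1,\dots,R_d$.

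Take a uniformly random good $X$, and for each $j$ a uniformly random bijection from $X_j$ to $\bigcup_{i\ne j}R_i$. Join each vertex of $\bigcup R_i$ to its $d-1$ preimages. The resulting $dm$ tuples complete the matching.

Consider $k$ given disjoint tuples. There are $d^k$ ways to specify which vertex of each lies in $\bigcup R_i$. Suppose that $k_j$ of the other vertices belong to $V_j$, so that $\sum k_j=(d-1)k$. The probability that these all lie in $X$ and have the specified images is at most

$$2\prod_j\frac{(n-k_j)!}{n!}\le2(e/n)^{(d-1)k}.$$

The quoted result therefore applies with $\ell=dm$ and $p=2d(e/n)^{d-1}$.

We couple an exponential cost $c$ with the uniform cost $1-e^{-c}$. On any set of total cost $o(1)$ the two totals agree to a factor $1+o(1)$. By Markov's inequality, with probability at least $1-\gamma$ some completion has cost $O_d(m/\gamma^2)=O_d(\gamma n)$ in $H_2$. Together with (a), this proves convergence in probability for exponential costs. The coupling gives it for uniform costs.

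Finally, $H$ is the union of $k$ independent copies of itself with costs multiplied by $k$. Hence $\Pr(z^*>ky)\le\Pr(z^*>y)^k$ for exponential costs, which dominate the uniform ones. This gives uniform integrability of $n^{d-2}z^*$, and so convergence in mean. $\square$

## 3. Counting cheap matchings

We now prove Theorem 2.3. It is enough to prove it for small $\varepsilon$, with $C\varepsilon$ in place of $\varepsilon$, along some subsequence of any given sequence of values of $n$.

Fix a convex $C^1$ function $\phi$ with $\phi(1)=0$, with slope $\frac12$ on $[0,1]$ and with slope 2 on $[1+\varepsilon,\infty)$. Let $t\ge0$ and $0<\mu\le1$. For a matching $M$ of cost $c(M)$ put

$$x(M)=\frac{c(M)}{ne^t},\qquad m(M)=n-|M|,\qquad w(M)=\mu^{dm(M)}e^{-n\phi(x(M))}.$$

Thus each uncovered vertex contributes a factor $\mu$. Let $Z=\sum_Mw(M)$. The *Gibbs measure* gives $M$ probability $w(M)/Z$.

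Put $\beta_0=e^{-t}/2$. Adding an edge $f$ multiplies the weight by at most $\mu^{-d}e^{-\beta_0\xi_f}$. So for each vertex $v$,

$$1\le\frac{Z(H)}{\mu Z(H-v)}\le\Xi_v:=1+\mu^{-d}\sum_{f\ni v}e^{-\beta_0\xi_f}.\tag{3.1}$$

The law of $\Xi_v$ does not depend on $n$, and all its moments are finite. The Efron–Stein inequality, applied to the stars of $V_1$, gives $\operatorname{Var}(\log Z)=O(n)$.

For first-moment estimates we use

$$w(M)\le\bar w(M)\,e^{-n(x(M)-1-\varepsilon)_+},\qquad\text{where }\ \bar w(M)=e^{(1+\varepsilon)n}\mu^{dm(M)}e^{-c(M)e^{-t}}.\tag{3.2}$$

Let $p=e^tn^{1-d}$. On a fixed set with $k\le n$ vertices in each part, give each matching the weight $e^{-c(M)e^{-t}}$ times $\mu$ for each uncovered vertex of the set. The expected total weight is

$$\sum_j\mu^{dj}\binom kj\Big(\frac{k!}{j!}\Big)^{d-1}p^{k-j}\le(k!)^{d-1}p^k\sum_j\Big(\frac{(\mu n)^j}{j!}\Big)^d\le(k!)^{d-1}p^ke^{d\mu n}.\tag{3.3}$$

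In particular,

$$n^{-1}\log E\sum_M\bar w(M)\le t-d+2+\varepsilon+d\mu+o(1).\tag{3.4}$$

The functions $F_n(t,\mu)=n^{-1}E(\log Z)$ are locally bounded, by (3.4) and the weight of the empty matching. Their derivatives in $\log\mu$ lie in $[0,d]$. Their derivatives in $t$ lie between 0 and twice the mean of $x(M)$. By Jensen's inequality this mean is at most $C(F_n(t+1,\mu)-F_n(t,\mu))$, since $\phi(x)-\phi(x/e)\ge x/4$. We may therefore pass to a subsequence along which

$$n^{-1}\log Z\to F(t,\mu)\quad\text{in probability, for all }t,\mu,$$

where $F$ is locally Lipschitz.

Choose $\mu$ small in terms of $d$ and $\varepsilon$. In particular we require $d\mu\le\varepsilon$ and

$$\delta_0:=\frac4{d\log(1/(d\mu))}\le\varepsilon.$$

By Rademacher's theorem we may also require that $F$ is differentiable at $(t,\mu)$ for almost every $t$. Write $F(t)=F(t,\mu)$.

Call an event *negligible* if, for some $c>0$, whp its Gibbs probability is at most $e^{-cn}$. At a point of differentiability define $x$ and $\delta$ by

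$$x\phi'(x)=F'(t),\qquad d\delta=\partial F/\partial\log\mu.$$

Any fixed deviation of $x(M)$ from $x$ is negligible. Indeed, replacing $t$ by $t+\tau$ with $\tau>0$ multiplies $w(M)$ by an increasing function of $x(M)$. Hence whp the Gibbs probability that $x(M)\ge x_1>x$ is at most

$$\exp n\big(F(t+\tau)-F(t)-\phi(x_1)+\phi(x_1e^{-\tau})+o(1)\big),$$

and the exponent is negative for small $\tau$. Negative $\tau$ deals with the other side. Varying $\mu$ shows in the same way that any fixed deviation of $m(M)/n$ from $\delta$ is negligible.

**Lemma 3.1.** $\liminf_{t\to\infty}\,(F(t)-(t-d+2))\ge0$.

**Proof.** Match the vertices of $V_1$ in turn. When a fraction $y$ of each part is free, the available edges at the next vertex form a fresh Poisson process of rate $y^{d-1}$. Take the $K$th cheapest, where $K$ is an independent geometric variable with mean $y^{d-1}e^t$. Stop when $y$ reaches $\gamma=e^{-t/(2d)}$.

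The chosen costs are independent exponentials with mean $e^t$, so $x(M)\to1-\gamma$, where $\phi$ is negative. Different sequences of ranks give different matchings, and a geometric variable with mean $a$ has entropy at least $1+\log(a-1)$. For any random matching, $\log Z$ is at least its entropy plus the mean of $\log w$. Hence

$$F(t)\ge\int_\gamma^1\big(1+\log(y^{d-1}e^t-1)\big)\,dy+d\gamma\log\mu=t-d+2-o(1).\qquad\square$$

**Lemma 3.2.** *Suppose that, with probability not tending to zero, the matchings with at least $(1-\eta)n$ edges have total weight at least $e^{an}$ at parameter $t$. Then $F(t+\tau)\ge a+(1-\eta)\tau$ for all $\tau>0$.*

**Proof.** Keep each edge of $H$ with probability $e^{-\tau}$ and multiply its cost by $e^{-\tau}$. The resulting instance $H'$ has the same law as $H$. A matching of $H'$ has the same weight at parameter $t$ as it had in $H$ at parameter $t+\tau$. Given $H$, the expected total weight of the matchings in question in $H'$ is thus at most $e^{-(1-\eta)\tau n}Z_{t+\tau}(H)$. Now apply Markov's inequality. $\square$

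Call $t$ *regular* if $F(t)>\max\{\varepsilon,\,t-d\}$. By (3.4), a regular $t$ exceeds $d-3$. Put $q_0=10^{-6}$.

**Lemma 3.3.** *Let $t$ be a regular point of differentiability. Then $\delta<\delta_0$, and it is negligible that two independent Gibbs matchings share more than $q_0n$ edges.*

**Proof.** We have $F(t)+d\delta\log(1/(d\mu))\le F(t,1/d)$, so (3.4) gives $\delta<\delta_0$. Similarly (3.2) and (3.4) give $x<4$. Lemma 3.2 gives $F'(t)\ge1-\delta>\frac12$, and so $x>1$.

Consider the pairs $M,M'$ with exactly $k=qn$ common edges. By (3.3), the expected sum of $w(M)w(M')$ over these pairs is at most

$$e^{2(1+\varepsilon)n}\binom nk\Big(\frac{n!}{(n-k)!}\Big)^{d-1}p^k\,\Big(((n-k)!)^{d-1}p^{n-k}e^{d\mu n}\Big)^2.$$

Since $F(t)>t-d$, whp their Gibbs probability is at most

$$\exp n\big(5-q(t-d+1)+(d-1)(1-q)\log(1-q)\big)$$

for every $k$. For large $d$ this is below $e^{-n}$ when $q_0\le q\le1-q_0$. If $t\ge1.1d$, the same holds for $q>1-q_0$.

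There remains the case $t<1.1d$ and $q>1-q_0$. We need only consider matchings with $1\le x(M)\le4$ and $m(M)\le\delta_0n$. Each of these has Gibbs probability at most $e^{-\varepsilon n}$ whp. Since $M'$ is determined by $M$ and the pair $(M\setminus M',M'\setminus M)$, it suffices to show that whp at most $e^{\varepsilon n/2}$ such pairs occur in all.

Both members of the pair lie on the $yn$ vertices of each part that the common edges miss, where $y<q_0$. They leave $j_1,j_2\le\delta_0n$ of these vertices uncovered in each part, and each costs at most $4ne^t$. For given $y,j_1,j_2$, the expected number of pairs is at most

$$\binom n{yn}^d\prod_{i=1}^2\binom{yn}{j_i}\Big(\frac{(yn)!}{j_i!}\Big)^{d-1}\frac{(4np)^{yn-j_i}}{(yn-j_i)!}.$$

By Stirling's formula this is $\exp(nG+o(n))$, where $G$ is a continuous function of $(y,j_1/n,j_2/n,t)$ on a compact set. When $j_1=j_2=0$,

$$G\le y\big((d-4)\log y+1.2d+7\big)\le0.$$

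So $G\le\varepsilon/4$ provided that $\mu$, and hence $\delta_0$, was chosen small enough. Markov's inequality completes the proof. $\square$

The proof of the next lemma is deferred to Section 4.

**Lemma 3.4.** *Let $t$ be a regular point of differentiability, and let $\beta=\phi'(x)e^{-t}$. Then*

$$\delta\le2\mu\beta^{1/d}\qquad\text{and}\qquad|x\phi'(x)-h(\beta)|\le C\delta.$$

**Proof of Theorem 2.3.** By Lemma 3.1 all large $t$ are regular. Let $(t_1,\infty)$ be the maximal unbounded interval of regular points, so that $t_1\ge d-3$.

For almost every $t>t_1$, Lemma 3.4 shows that $F'(t)=x\phi'(x)$ lies in $(0.9,1.1)$. This forces $1<x<1+\varepsilon$. Since $\beta=F'(t)e^{-t}/x$, Lemma 3.4 and (2.4) give

$$|F'(t)-\psi(t)|\le C\mu e^{-t/d}+C\varepsilon2^{d/2}e^{-t/2}.$$

The integral of the right side over $(t_1,\infty)$ is at most $C\varepsilon$. By Lemma 3.1 and (3.4), every limit point of $F(t)-s(t)$ as $t\to\infty$ lies in $[0,2\varepsilon]$. Therefore

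$$|F(t)-s(t)|\le C\varepsilon\qquad\text{for all }t\ge t_1.$$

In particular $F(t_1)>t_1-d$. As $t_1$ is not regular, we must have $F(t_1)=\varepsilon$. Hence $|s(t_1)|\le C\varepsilon$, and so

$$|t_1-\log\kappa_d|\le C\varepsilon.$$

For (b), take a Gibbs matching at a point of differentiability in $(t_1,t_1+\varepsilon)$.

For (a), a perfect matching of cost at most $ne^{t_1-2\varepsilon}$ has weight at least 1 at parameter $t_1-2\varepsilon$. If one existed with probability not tending to zero, Lemma 3.2 would give $F(t_1)\ge2\varepsilon$, a contradiction. $\square$

## 4. The cavity calculation

It remains to prove Lemma 3.4. All parameters are now fixed and $n\to\infty$. Note that $\beta_0\le\beta\le e^{4-d}$, and that we may assume $\delta\le0.01$. Also $\delta\ge E(1/\Xi_v)>0$ by (3.1).

Let $\sigma_v$ indicate that $v$ is uncovered. The Gibbs measure of $H-v$ is that of $H$ conditioned on $\sigma_v=1$, an event of probability at least $1/\Xi_v$. So the concentration of $x(M)$ and $m(M)/n$, and the overlap bound of Lemma 3.3, remain valid after deleting any fixed number of specified vertices.

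*States.* Let $L=L(n)\to\infty$ with $L\le\sqrt n$. Choose $\ell$ uniformly from $\{0,\dots,L-1\}$, and let $U$ be a list of $\ell$ independent uniform vertices. A *state* $\alpha$ is a value of $(\sigma_u)_{u\in U}$. Brackets $\langle\cdot\rangle$ denote the average over independent states drawn from the Gibbs measure. The symbol $E$ averages over $H$ and $U$.

Within a state, the values of $\sigma$ at any fixed number $r$ of further uniform vertices are asymptotically independent on average. To see this, let $\eta_j$ be the mean conditional entropy of $\sigma$ at one uniform vertex given its values at $j$ others. The sequence $\eta_j$ is non-increasing and lies in $[0,\log2]$. The mean relative entropy of the conditional joint law with respect to the product of its marginals is $\sum_{j<r}(\eta_\ell-\eta_{\ell+j})$. Its average over $\ell$ is at most $r^2/L$, and Pinsker's inequality applies. The conclusion persists if the vertices are drawn from specified parts.

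There are at most $2^L$ states. So by the Cauchy–Schwarz inequality, an event $\mathcal A$ concerning two independent Gibbs matchings satisfies

$$\langle\Pr(\mathcal A\mid\text{both are in state }\alpha)\rangle\le(2^L\Pr(\mathcal A))^{1/2}.\tag{4.1}$$

Put

$$Y_v(\alpha)=\delta^{-1}\Pr(\sigma_v=1\mid\alpha),\qquad Q_v(\alpha)=\sum_{f\ni v}\Pr(f\in M\mid\alpha)^2.$$

The concentration of $m(M)/n$, Lemma 3.3 and (4.1) show that, in probability,

$$\operatorname*{avg}_{v\in V_i}Y_v(\alpha)=1+o(1),\qquad\operatorname*{avg}_{v\in V_i}Q_v(\alpha)\le q_0+o(1).\tag{4.2}$$

The *profile* $\pi=(\pi_1,\dots,\pi_d)$ of states $\alpha_1,\dots,\alpha_r$ consists of the empirical laws of $(Y_u(\alpha_1),\dots,Y_u(\alpha_r))$ on the $d$ parts. Profiles range over a compact space, since $0\le Y_u\le1/\delta$.

*Adding a vertex.* Fix $v\in V_i$, which whp is not in $U$. A minus sign will refer to $H-v$, which is independent of the star of $v$. For a state $\alpha$ and an edge $f\ni v$ define

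$$g_f=(\delta/\mu)^d\prod_{u\in f\setminus v}Y_u^-(\alpha),\qquad a_f=g_fe^{-\beta\xi_f},$$
$$T_\alpha=\delta+\sum_fa_f,\qquad Q_\alpha=\sum_f(a_f/T_\alpha)^2.$$

Then $\delta\le T_\alpha\le\delta\Xi_v$. Write $\bar T=\langle T_\alpha\rangle^-$.

Every matching of $H$ is either a matching $M$ of $H-v$, or is $M+f$ where $M$ leaves $f\setminus v$ uncovered. Adding $f$ multiplies the weight by

$$\mu^{-d}\exp\big(-n\phi(x(M)+\xi_fe^{-t}/n)+n\phi(x(M))\big).$$

This factor is at most $\mu^{-d}e^{-\beta_0\xi_f}$ and tends in probability to $\mu^{-d}e^{-\beta\xi_f}$. The mean contribution of the edges with $\xi_f>K$ thus tends to zero as $K\to\infty$, uniformly in $n$.

The other edges are Poisson in number, with mean $K$. Their endpoints other than $v$ are independent and uniform in their parts, and whp they miss $U$. Apply asymptotic independence in $H-v$ to each $f\setminus v$, and also to $f\setminus v$ together with one more uniform vertex. We obtain the following, with errors tending to zero in probability.

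- The law of the state in $H$ is its law in $H-v$ reweighted by $T_\alpha/\bar T$, in total variation.
- In state $\alpha$ we have $Y_v=1/T_\alpha$, and $f$ is used with probability $a_f/T_\alpha$.
- The profile of given states is the same in $H$ as in $H-v$.

By symmetry among the vertices of $V_i$, every continuous function $\Gamma$ therefore satisfies

$$E\Big\langle\operatorname*{avg}_{v\in V_i}\Gamma\big((Y_v(\alpha_l),Q_v(\alpha_l))_{l\le r},\pi\big)\Big\rangle=E\Big\langle\Gamma\big((1/T_{\alpha_l},Q_{\alpha_l})_{l\le r},\pi\big)\prod_{l\le r}\frac{T_{\alpha_l}}{\bar T}\Big\rangle^-+o(1).\tag{4.3}$$

We use (4.3) in four steps. The first two turn the bound on shared edges into a bound on shared uncovered vertices that is uniform in $\mu$.

*Step 1: in each state, $T_\alpha$ receives many small contributions.* Let $\tau=0.01$. Let $B$ be $\beta^{-1}$ times the mean of $\min(g_f,\tau)$ over the endpoints of $f$. This is a continuous function of the profile of $\alpha$. We claim that

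$$E\langle(0.9-B)_+\rangle^-\to0.\tag{4.4}$$

Define the positive linear functional $\Lambda(X)=E\langle(0.9-B)_+X/\bar T\rangle^-$. Apply (4.3) to $(0.9-B)_+(1-Y_v)$ and to $(0.9-B)_+(Q_v-q_0)$. By (4.2),

$$\Lambda(T_\alpha)=\Lambda(1)+o(1),\qquad\Lambda(T_\alpha Q_\alpha)\le q_0\Lambda(T_\alpha)+o(1).\tag{4.5}$$

We shall use the Mecke formula. It expresses the mean of a sum over the points of a Poisson process as an integral over one added point. Adding a point to the star can only decrease $1/\bar T$. Put $\gamma=10^{-4}$ and cover the terms $a_f$ by three classes.

(i) The terms with $a_f\ge\gamma T_\alpha$ sum to at most $T_\alpha Q_\alpha/\gamma$.

(ii) By the Mecke formula, the terms with $g_f\le\tau$ contribute at most $\Lambda(B)\le0.9\Lambda(1)$ to $\Lambda(T_\alpha)$.

(iii) Suppose that an added point has $g_f>\tau$ and that its term is less than $\gamma$ times the new total. The term is then at most $2\gamma T_\alpha$, where $T_\alpha$ is the old total. Its integral over the corresponding values of $\xi_f$ is at most $2\gamma T_\alpha/\beta$. Also $\Pr(g_f>\tau)\le\beta B/\tau$. So these terms contribute at most $(2\gamma/\tau)\Lambda(T_\alpha)$.

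Adding these bounds and using (4.5), we get

$$\Lambda(1)\le(\delta+q_0/\gamma+0.9+2\gamma/\tau)\Lambda(1)+o(1)\le0.94\,\Lambda(1)+o(1).$$

Thus $\Lambda(1)\to0$. Since $1/\bar T\ge1/\Xi_v$, and the law of $\Xi_v$ is unaffected by conditioning on $H-v$ and $U$, this proves (4.4).

*Step 2: the profiles lie in $\mathcal P$.* By concavity, $\log(1+\theta g)\ge\tau^{-1}\min(g,\tau)\log(1+\theta\tau)$. Write $E_*$ for expectation over the star. If $B\ge0.89$ then (2.2) gives

$$E_*(T_\alpha^{-2})\le\int_0^\infty\theta(1+\theta\tau)^{-89}\,d\theta=\frac{10^4}{88\cdot87}<1.4.$$

The Gibbs probability that $v$ is uncovered is $\delta/\bar T+o(1)$, and $\bar T^{-2}\le\langle T_\alpha^{-2}\rangle^-$. So (4.4) shows that whp

$$E\big(\Pr(\sigma_v=1)^2\mid H-v\big)\le1.5\,\delta^2.\tag{4.6}$$

The same argument applies after deleting any fixed number of vertices of $V_i$. For distinct $v_1,\dots,v_r\in V_i$, the Gibbs probability that all are uncovered is

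$$\prod_{j=1}^r\Pr\nolimits_{H-v_1-\dots-v_{j-1}}(\sigma_{v_j}=1).$$

Square this product and integrate over the stars of $v_1,v_2,\dots$ in turn. By (4.6), its mean square is at most $(1.5\delta^2)^r+o(1)$.

Up to $o(1)$, this mean square is the $r$th moment of

$$R=\operatorname*{avg}_{v\in V_i}\sigma_v(M)\sigma_v(M')$$

for independent Gibbs matchings $M,M'$. As $r$ is arbitrary, $R\le1.6\delta^2$ with probability tending to 1. This holds for every part, both in $H$ and after deleting a vertex.

The last conclusion does not involve $L$. We may therefore now let $L$ grow so slowly that, by (4.1), it also holds for two matchings drawn from the same state. Hence, in probability,

$$\operatorname*{avg}_{v\in V_j}Y_v(\alpha)^2\le1.6+o(1)\qquad\text{for every }j.$$

With (4.2), this shows that all limiting one-state profiles lie in $\mathcal P^d$. Means over the star of the functions of $T_{\alpha_1},\dots,T_{\alpha_r}$ used below are continuous in the profile, because $\delta\le T_\alpha\le\delta\Xi_v$. By compactness we may apply Lemma 2.1 to them, with error $o(1)$.

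*Step 3: all states agree.* We have $T_\alpha=\delta+\rho S_\alpha$, where $\rho=(\delta/\mu)^d/\beta$ and $S_\alpha$ is a sum of the form (2.1). By (4.2) and (4.3), $E(1/\bar T)\to1$. Jensen's inequality and Lemma 2.1(i) then give

$$\frac1{\delta+\rho}\le1\le\frac{1.1}\rho.$$

Thus $0.99\le\rho\le1.1$, which proves the first assertion of Lemma 3.4.

Let $D_j=\operatorname{avg}_{u\in V_j}(Y_u(\alpha_1)-Y_u(\alpha_2))^2$ and $D=\sum_jD_j$. Apply (4.3), and use $\bar T^{-2}\le\langle T_{\alpha_3}^{-2}\rangle^-$. Parts (ii) and (iii) of Lemma 2.1 give

$$E\langle D_i\rangle\le E\Big\langle\frac{(T_{\alpha_1}-T_{\alpha_2})^2}{T_{\alpha_1}T_{\alpha_2}T_{\alpha_3}^2}\Big\rangle^-+o(1)\le Cd\omega\,E\langle D\rangle^-+o(1).$$

In the other direction, Jensen's inequality for the logarithm gives

$$E_*\frac{T_{\alpha_1}T_{\alpha_2}}{\bar T^2}\ge\frac1{E_*(T_{\alpha_1}^{-1})\,E_*(T_{\alpha_2}^{-1})\,(E_*\bar T)^2},$$

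and the right side exceeds $\frac12$ with probability tending to 1. So (4.3) with $\Gamma=D$ yields $E\langle D\rangle^-\le2E\langle D\rangle+o(1)$. Summing over $i$,

$$E\langle D\rangle\le Cd^2\omega\,E\langle D\rangle+o(1).$$

Since $Cd^2\omega<1$, both $E\langle D\rangle$ and $E\langle D\rangle^-$ tend to zero. It follows that $T_\alpha/\bar T\to1$ in probability. This ratio is dominated by $\Xi_v$, so the reweighting in (4.3) may now be dropped.

*Step 4: identification of the profile.* Let $k$ be a continuous function on $[0,1/\delta]$. For a one-state profile put

$$G(\pi)=\int k\,d\pi_i-E_*k(1/T_\alpha).$$

Take $\Gamma=G(\pi)\big(\int k\,d\pi_i-k(Y_v)\big)$ in (4.3). The left side is zero, so $E\langle G(\pi)^2\rangle^-\to0$.

Consequently, under any subsequential limit law of the profile, almost surely each $\pi_i$ is the law of $1/(\delta+\rho S)$, where $S$ is formed from the other $d-1$ laws. Since $\pi_i$ has mean 1, it is also the law of $N(1/(S+\delta/\rho))$.

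By Lemma 2.1(i), $\|1/S-1/(S+\delta/\rho)\|_2\le C\delta$. Hence (2.3) and Lemma 2.1(iii) give

$$\max_iW_2(\pi_i,\pi_\beta)\le C\delta+\tfrac12\max_iW_2(\pi_i,\pi_\beta).$$

So every $\pi_i$ is within $C\delta$ of $\pi_\beta$.

Finally, $c(M)/n$ is the average over $v\in V_1$ of the cost of the edge covering $v$, taken as zero if there is none. The second moment of this cost is at most $\mu^{-d}\int\xi^2e^{-\beta_0\xi}d\xi$, so we may pass to the limit in its mean. This gives

$$x\phi'(x)=\beta xe^t=\lim E\Big\langle\sum_f\frac{\beta\xi_fa_f}{T_\alpha}\Big\rangle^-=\lim E\Big\langle\frac{\hat S_\alpha}{S_\alpha+\delta/\rho}\Big\rangle^-.$$

Removing $\delta/\rho$ from the denominator changes the limit by at most $C\delta$. By Lemma 2.1(iii), so does replacing each $\pi_j$ by $\pi_\beta$. Therefore $|x\phi'(x)-h(\beta)|\le C\delta$. This completes the proof of Lemma 3.4, and hence of Theorems 2.3 and 1.1. $\square$

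## References

[1] D.J. Aldous, "The $\zeta(2)$ limit in the random assignment problem", *Random Structures and Algorithms* 18 (2001) 381–418.

[2] A. Coja-Oghlan and W. Perkins, "Bethe states of random factor graphs", *Communications in Mathematical Physics* 366 (2019) 173–201.

[3] J. Ding, A. Sly and N. Sun, "Proof of the satisfiability conjecture for large $k$", *Annals of Mathematics* 196 (2022) 1–388.

[4] M.E. Dyer, A.M. Frieze and C.J.H. McDiarmid, "On linear programs with random costs", *Mathematical Programming* 35 (1986) 3–16.

[5] K. Frankston, J. Kahn, B. Narayanan and J. Park, "Thresholds versus fractional expectation-thresholds", *Annals of Mathematics* 194 (2021) 475–495.

[6] A.M. Frieze and G.B. Sorkin, "Efficient algorithms for three-dimensional axial and planar random assignment problems", *Random Structures and Algorithms* 46 (2015) 160–196.

[7] O.C. Martin, M. Mézard and O. Rivoire, "Frozen glass phase in the multi-index matching problem", *Physical Review Letters* 93 (2004) 217205.

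[8] O.C. Martin, M. Mézard and O. Rivoire, "Random multi-index matching problems", *Journal of Statistical Mechanics* (2005) P09006.

[9] A. Montanari, "Estimating random variables from random sparse observations", *European Transactions on Telecommunications* 19 (2008) 385–403.

[10] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies", in: *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms* (2012) 373–387.

[11] M. Talagrand, "An assignment problem at high temperature", *Annals of Probability* 31 (2003) 818–848.

[12] J. Wästlund, "Replica symmetry of the minimum matching", *Annals of Mathematics* 175 (2012) 1061–1091.
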